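\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\resid}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\bModel}{b^{\mathrm{m}}}
\newcommand{\AModel}{A^{\mathrm{m}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
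\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title[Optimal online estimation of SDEs]{Optimal rates and the critical sampling step for online estimation of stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the online estimation of a possibly misspecified drift model with $p$ parameters from $n$ observations, taken at step $h$, of an ergodic diffusion with $\beta$-H\"older drift.
Nakakita (2022) bounds the excess risk of online gradient descent by a multiple of $\sqrt{\log(nh^{2})/(nh^{2})}+h^{\beta/2}$.
For the same processes and models, we show that another learning rate gives $1/\sqrt{nh}+h^{\beta/2}$.
If the regularization term is convex, a variance-reduced online method gives $\min\{p/(nh),1/\sqrt{nh}\}+h^{\beta}$ without any identifiability condition, up to a logarithmic factor on $p/(nh)$ that is absent for compactly supported regressors and for each fixed model.
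We prove that both rates are minimax optimal up to an explicit critical step, and that no estimator gains from a longer step in the worst case over models.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem}
Suppose that a $d$-dimensional process solves the stochastic differential equation (SDE)
\begin{align}
\diff X_{t}=b(X_{t})\diff t+a(X_{t})\diff w_{t},\quad X_{0}=x_{0},\quad t\ge0,\label{eq:SDE}
\end{align}
with unknown coefficients, and that the values $X_{0},X_{h},\ldots,X_{nh}$ arrive one at a time.
We wish to fit a model $\bModel(\cdot,\theta)$, $\theta\in\Theta\subset\R^{p}$, to the drift, spending $\mathcal{O}(p)$ operations on each observation.
The model need not contain $b$.
Given a weight matrix $M$ and a regularization term $J$, the loss and the excess risk are
\begin{align}
f(\theta):=\frac{1}{2}\int\big|M^{1/2}(x)(\bModel(x,\theta)-b(x))\big|^{2}\,\Pi(\diff x)+J(\theta),\qquad
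\calE(\theta):=f(\theta)-\min_{\Theta}f,\label{eq:loss}
\end{align}
where $\Pi$ is the invariant probability measure of \eqref{eq:SDE}.

This formulation is due to \citet{Nak22}.
Theorem 4.2 of that study shows that averaged online gradient descent satisfies
\begin{align}
\sup_{(a,b)\in S_{\varpi}}\E\big[\calE(\bar{\theta}_{n})\big]\le C\left(\sqrt{\frac{\log nh^{2}}{nh^{2}}}+h^{\beta/2}\right)\label{eq:old}
\end{align}
on a class $S_{\varpi}$ of non-degenerate ergodic SDEs with $\beta$-H\"older drift.
The bound tends to zero only if $nh^{2}\to\infty$, which excludes the usual high-frequency designs, and only if $\beta>0$.
Our aim is to find the best bounds of this uniform kind, the sampling steps at which they hold, and online methods attaining them.

\subsection{Literature review}

\subsubsection{Online estimation of diffusion processes}
Stochastic gradient methods for a continuously observed path are analysed by \citet{SS20}, by \citet{BC21} for jump-diffusions, and by \citet{SKP26} for interacting particles.
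For discrete observations, non-smooth coefficients and misspecified models, \eqref{eq:old} is the best uniform bound for an online method of which we are aware.

\subsubsection{Gradient methods for dependent data}
The proof of \eqref{eq:old} builds on the ergodic mirror descent of \citet{DAJ+12}.
\citet{BJN+20} treat least squares with Markovian data.
\citet{FJL26} refine the analysis of mirror descent under dependence when the gradient of the loss vanishes at the minimizer, and accelerate it under a quadratic growth condition.
We assume neither property.
Our problem has the further feature that the variance of the gradients and the mixing time both diverge like $1/h$.

\subsubsection{Fast rates and variance reduction}
For independent data, \citet{BM13} obtain the rate $p/n$ for unconstrained least squares without strong convexity.
\citet{FB17} allow constraints and regularization, with a fast rate in the Mahalanobis distance.
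The change of the minimax rate from $p/n$ to $1/\sqrt{n}$ is studied by \citet{Sha15}.
Our second algorithm is assembled from known components: the variance reduction of \citet{JZ13} in the streaming form of \citet{FGKS15}, growing epochs as in \citet{AY16}, and the accelerated method of \citet{Lan12} with the adaptive step sizes of \citet{RJS24}.
\citet{LLP23} combine variance reduction and acceleration for Markovian data in policy evaluation.

\subsubsection{Batch estimation and the sampling step}
For a fixed smooth model, $\sqrt{nh}$ is the optimal rate for drift parameters \citep{Gob02}, and it persists under misspecification \citep{UY11}.
If such a model is correct, conditions on $h$ can be relaxed or removed \citep{Kes97,AG20}.
For stationary scalar diffusions, \citet{CGR07} obtain least-squares bounds on a compact interval with remainder $p/(nh)+h$.
Their approximation error carries a factor larger than one, so these are not bounds on the excess risk.
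At a fixed step, nonparametric estimation is ill-posed \citep{GHR04,Nic24}.
Our lower bounds quantify the smoothing effect behind this ill-posedness uniformly in $h$.

\subsection{Contributions}
Write $T=nh$.
The upper bounds below hold uniformly on the class $S_{\varpi}$ of \eqref{eq:old} for all $h\le1$ and $T\ge1$.

(i) For every drift model admitted by \citet{Nak22}, the same algorithm with learning rate $\sqrt{h/i}$ satisfies
\begin{align*}
\E\big[\calE(\bar{\theta}_{n})\big]\le C\big(T^{-1/2}+h^{\beta/2}\big)
\end{align*}
(Theorem \ref{thm:OGD}). Thus $nh^{2}$ is replaced by $nh$, and the logarithm is removed.

(ii) If $J$ is convex, for instance $J=0$, a variance-reduced online estimator satisfies
\begin{align*}
\E\big[\calE(\hat{\theta}_{n})\big]\le C\left(\min\left\{\frac{pL_{T}}{T},\frac{1}{\sqrt{T}}\right\}+h^{\beta}\right)
\end{align*}
(Theorem \ref{thm:VR}).
Here $L_{T}$ is a power of $\log(eT)$, and $L_{T}=1$ if the weighted regressors vanish outside a given cube.
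The constant depends neither on $p$ nor on the smallest eigenvalue of the Gram matrix.
The algorithm needs no knowledge of $n$, $\beta$ or the mixing time.

(iii) These rates are minimax optimal among all estimators, online or not, up to a critical step (Theorem \ref{thm:lower}).
In the setting of (i), the rate $T^{-1/2}$ is attainable uniformly over models if and only if $nh^{1+\beta}$ is bounded.
For fixed $p$ and $L_{T}=1$, the same is true of the rate $1/T$ in the setting of (ii).
We also determine the critical step when $p$ grows, provided that $d\ge2\beta$, and the best rate that $n$ observations allow when $h$ may be chosen.

(iv) For any fixed model with convex $J$, the logarithm in (ii) disappears, and the excess risk tends to zero uniformly even if $\beta=0$ (Corollary \ref{cor:fixed}).
If the weighted regressors are Lipschitz, the bound is $1/T+h$, although $b$ may be discontinuous.

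Table \ref{tab:rates} summarizes the comparison.
For Lipschitz drifts and the best choice of $h$, the rate $n^{-1/6}$ given by \eqref{eq:old} becomes $n^{-1/4}$ in general and $n^{-1/2}$ for least squares, and neither exponent can be improved.
The upper bounds also apply to affine models of the diffusion coefficient (Theorem \ref{thm:diffusion}).

\begin{table}[ht]
\caption{Uniform bounds for the excess risk in drift estimation. The last column refers to fixed $p$ and, in the first row, ignores logarithms.}\label{tab:rates}
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l}
Result & models & bound & optimized over $h$\\\hline\hline
\citet{Nak22} & convex loss & $\sqrt{\log(nh^{2})/(nh^{2})}+h^{\beta/2}$ & $n^{-\beta/(4+2\beta)}$\\\hline
Theorem \ref{thm:OGD} & convex loss & $1/\sqrt{nh}+h^{\beta/2}$ & $n^{-\beta/(2+2\beta)}$ (optimal)\\\hline
Theorem \ref{thm:VR} & convex $J$, $L_{T}=1$ & $\min\{p/(nh),1/\sqrt{nh}\}+h^{\beta}$ & $n^{-\beta/(1+\beta)}$ (optimal)
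\end{tabular}
\end{table}

\subsection{Outline}
Section 2 prepares two tools from optimization.
Section 3 contains the probabilistic estimates, including the $\chi^{2}$-bound on which the lower bounds rest.
Section 4 states and proves the statistical results.
Section 5 describes what remains open.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{F}$ for the spectral and Frobenius norms, and $\jb{x}:=\sqrt{1+|x|^{2}}$.
For a positive semi-definite $\Sigma$, let $\|v\|_{\Sigma}^{2}:=v^{\top}\Sigma v$.
The Loewner order is $\preceq$, and $A^{\otimes2}:=AA^{\top}$.
We put $\Pi u:=\int u\,\diff\Pi$ and $\|Z\|_{L^{2}}:=(\E|Z|^{2})^{1/2}$.
Total variation is normalized so that singular probability measures are at distance $2$.
Throughout, $h\in(0,1]$, $T=nh\ge1$, and $\ell:=\lceil1/h\rceil$, so that $1\le\ell h\le2$.

\section{Gradient descent with large noise}

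\subsection{Motivation}
A gradient computed from one increment of $X$ has second moment of order $1/h$, and the process forgets its past after about $\ell$ steps.
The cost of dependence is governed by the distance that the iterates travel in that time.
Adding the lengths of the steps bounds this distance by a multiple of $\eta h^{-3/2}$, where $\eta$ is the learning rate; this is the origin of $nh^{2}$ in \eqref{eq:old}.
Most of each step is conditionally centred, however.
The resulting cancellation survives the projection and reduces the distance to order $\eta/h$.

A further gain comes from the fact that the difference of the gradients at two parameter values does not involve the increment at all.
The large noise can therefore be averaged out once, at a reference point.

In this section, $\Theta\subset\R^{p}$ is compact and convex, with diameter at most $R$.

\subsection{Projected gradient descent and its displacement}
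Let $\sfK_{i}$ be random vectors adapted to a filtration $\{\calF_{i}\}$, let $\eta_{i}>0$ be deterministic and non-increasing, and fix $\theta_{1}\in\Theta$.
Define
\begin{align}
\theta_{i+1}:=\Proj_{\Theta}(\theta_{i}-\eta_{i}\sfK_{i}).\label{eq:OGD}
\end{align}
The regret bound of \citet{Zin03} states that, for all $\theta\in\Theta$,
\begin{align}
\sum_{i=1}^{n}\langle\sfK_{i},\theta_{i}-\theta\rangle\le\frac{R^{2}}{2\eta_{n}}+\frac{1}{2}\sum_{i=1}^{n}\eta_{i}|\sfK_{i}|^{2}.\label{eq:regret}
\end{align}

\begin{lemma}\label{lem:move}
If $\|\E[\sfK_{i}|\calF_{i-1}]\|_{L^{2}}\le G$ and $\|\sfK_{i}\|_{L^{2}}\le K$ for all $i$, then
\begin{align*}
\|\theta_{i+\ell}-\theta_{i}\|_{L^{2}}\le\eta_{i}\big(2G\ell+K\sqrt{\ell}\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $D_{k}:=\|\theta_{i+k}-\theta_{i}\|_{L^{2}}$.
The projection is non-expansive and fixes $\theta_{i}$, so
$|\theta_{i+k+1}-\theta_{i}|\le|\theta_{i+k}-\theta_{i}-\eta_{i+k}\sfK_{i+k}|$.
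Squaring and conditioning the cross term on $\calF_{i+k-1}$ gives
$D_{k+1}^{2}\le D_{k}^{2}+2\eta_{i}GD_{k}+\eta_{i}^{2}K^{2}$.
Hence $D:=\max_{k\le\ell}D_{k}$ satisfies $D^{2}\le2\eta_{i}G\ell D+\eta_{i}^{2}K^{2}\ell$, which implies the claim.
\end{proof}

\subsection{A variance-reduced epoch and its convergence in expectation}
Let $f=f_{0}+J$, where $f_{0}$ is quadratic with Hessian $\Sigma\succeq0$, $\|\Sigma\|\le L$, and $J$ is continuous and convex on $\Theta$.
Let $\theta_{\star}$ minimize $f$ on $\Theta$, and put $\calE:=f-f(\theta_{\star})$.
The function $f-\frac12\|\cdot-\theta_{\star}\|_{\Sigma}^{2}$ is convex and has the same directional derivatives as $f$ at $\theta_{\star}$. Therefore
\begin{align}
\tfrac12\|\theta-\theta_{\star}\|_{\Sigma}^{2}\le\calE(\theta),\qquad\theta\in\Theta.\label{eq:growth}
\end{align}

An epoch takes as input a reference point $\vartheta\in\Theta$, an estimate $\hat{g}$ of $\nabla f_{0}(\vartheta)$, and estimates $\Sigma_{1},\Sigma_{1}',\ldots,\Sigma_{N},\Sigma_{N}'$ of $\Sigma$.
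With $W_{k}:=k(k+1)/2$, $u_{0}=z_{0}:=\vartheta$ and $s_{1}:=\sqrt{N}$, it computes, for $k=1,\ldots,N$,
\begin{align}
\begin{aligned}
v_{k}&:=(W_{k-1}u_{k-1}+kz_{k-1})/W_{k},\\
z_{k}&:=\argmin_{z\in\Theta}\Big\{k\langle\hat{g}+\Sigma_{k}(v_{k}-\vartheta),z\rangle+kJ(z)+\frac{s_{k}}{2}|z-z_{k-1}|^{2}\Big\},\\
u_{k}&:=(W_{k-1}u_{k-1}+kz_{k})/W_{k},\\
s_{k+1}&:=\big(s_{k}^{2}+k^{2}|(\Sigma_{k}-\Sigma_{k}')(v_{k}-\vartheta)|^{2}\big)^{1/2},
\end{aligned}\label{eq:epoch}
\end{align}
and returns $u_{N}$.
We measure the error of $\hat{g}$ by
\begin{align*}
\resid:=\sup_{|v|\le R}\Big\{\langle\hat{g}-\nabla f_{0}(\vartheta),v\rangle-\tfrac14\|v\|_{\Sigma}^{2}\Big\}.
\end{align*}

\begin{proposition}\label{prp:epoch}
Let $\vartheta$ and $\hat{g}$ be deterministic.
Suppose that the $2N$ matrices are independent and identically distributed with mean $\Sigma$, and that, for some $\sigma,\lambda\ge0$,
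\begin{align*}
\E|(\Sigma_{1}-\Sigma)v|^{2}\le\sigma^{2}\big(\|v\|_{\Sigma}^{2}+\lambda\big)\quad\text{whenever }|v|\le R.
\end{align*}
Then, with $C$ depending only on $R$ and $L$,
\begin{align*}
\E[\calE(u_{N})]\le\frac{\calE(\vartheta)}{16}+2\resid+\lambda+C\left(\frac{1}{N^{3/2}}+\frac{\sigma^{2}}{N}\right).
\end{align*}
\end{proposition}

This is a variant of Theorem 5.3 of \citet{RJS24} for quadratic losses with an inexact reference gradient.
A complete proof is given in the Appendix.

\section{Simultaneous estimates for classes of diffusion processes}

\subsection{The class of coefficients}
Fix $\varpi=(\alpha,\beta,\gamma,\kappa_{0},\kappa_{1},\varkappa_{1})$ with $\alpha\in(0,1]$, $\beta\in[0,1]$, $\kappa_{0}\ge1$ and $\gamma,\kappa_{1},\varkappa_{1}>0$.
As in \citet{Nak22}, $S_{\varpi}$ consists of the Borel pairs $(a,b)$ such that, for all $x,x'\in\R^{d}$,
\begin{itemize}
\item[($H_{\alpha}^{a}$)] $\kappa_{0}^{-1}I_{d}\preceq a^{\otimes2}(x)\preceq\kappa_{0}I_{d}$ and $\|a(x)-a(x')\|_{F}\le\kappa_{0}|x-x'|^{\alpha}$;
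\item[($H_{\beta}^{b}$)] $|b(0)|\le\kappa_{1}$ and $|b(x)-b(x')|\le\kappa_{1}(|x-x'|^{\beta}\vee|x-x'|)$;
\item[($L_{\gamma}^{b}$)] $\langle b(x),x\rangle\le-\varkappa_{1}^{-1}|x|^{1+\gamma}+\varkappa_{1}$.
\end{itemize}
Equation \eqref{eq:SDE} then has a unique weak solution, whose transition kernel we denote by $P_{t}$.
We write $\E_{x}$ and $\E_{\Pi}$ for expectations with initial point $x$ and initial law $\Pi$, and $\E:=\E_{x_{0}}$.
Let $\xi_{i}:=X_{(i-1)h}$ and $\calF_{i}:=\sigma(X_{t};t\le ih)$, so that $\xi_{i}$ is $\calF_{i-1}$-measurable.

We use the following facts from \citet[Theorems 3.1 and 3.6, Lemma 3.2, Corollary 3.5 and Lemma B.2]{Nak22}.
The density bounds originate in \citet{MPZ21}.

\begin{theorem}\label{thm:known}
There are $\nu,C>0$, depending only on $(\varpi,d)$, with the following property.
For every $(a,b)\in S_{\varpi}$, there is a unique invariant probability measure $\Pi$, and with $V(x):=e^{\nu\jb{x}}$,
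\begin{align}
\delta_{t}(x):=\|P_{t}(x,\cdot)-\Pi\|_{\mathrm{TV}}\le CV(x)e^{-t/C},\qquad P_{t}V\le V+C,\qquad\Pi V\le C.\label{eq:erg}
\end{align}
The density of $P_{1}$ satisfies $C^{-1}e^{-C(\jb{x}^{2}+\jb{x'}^{2})}\le p_{1}(x,x')\le C$.
For each $m>0$, there is $C_{m}$, depending only on $(\varpi,d,m)$, such that
\begin{align}
\E_{x}|X_{t}-x|^{m}\le C_{m}t^{m/2}\jb{x}^{m},\qquad t\le1.\label{eq:incr}
\end{align}
\end{theorem}

Since $\Pi V\le C$, a fixed ball has $\Pi$-measure at least $1/2$.
Integrating $p_{1}$ against $\Pi$ thus shows that $\Pi$ has a density $\pi$ with
\begin{align}
C^{-1}e^{-C\jb{x}^{2}}\le\pi(x)\le C.\label{eq:density}
\end{align}
In Sections 3.2 and 3.3, constants depend only on $(\varpi,d,x_{0})$ and on the exponents in the statement concerned.

\subsection{Dependence}
The Cauchy--Schwarz inequality for the measure $|P_{t}(x,\cdot)-\Pi|$ gives
\begin{align}
|P_{t}u(x)-\Pi u|^{2}\le\delta_{t}(x)\big(P_{t}(u^{2})(x)+\Pi(u^{2})\big).\label{eq:CS}
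\end{align}
The first lemma telescopes over all multiples of the lag $\ell$, in the spirit of the Poisson-equation method of \citet{BMP90}.
This avoids the logarithm caused by using one long lag.

\begin{lemma}\label{lem:adapted}
Let $g:\Theta\times\R^{d}\to\R$ be Borel, with $|g(\theta,x)|\le\jb{x}^{m}$ and $|g(\theta,x)-g(\theta',x)|\le\jb{x}^{m}|\theta-\theta'|$.
Let $\theta_{i}\in\Theta$ be $\calF_{i-1}$-measurable, and put $\theta_{i}:=\theta_{1}$ for $i\le0$.
Then $\bar{g}(\theta,x):=g(\theta,x)-\Pi g(\theta,\cdot)$ satisfies
\begin{align*}
\sum_{i=1}^{n}\big|\E[\bar{g}(\theta_{i},\xi_{i})]\big|\le C\left(\frac{1}{h}+\sum_{i=1}^{n}\|\theta_{i}-\theta_{i-\ell}\|_{L^{2}}\right).
\end{align*}
\end{lemma}

\begin{proof}
If $|u|\le\jb{\cdot}^{m}$, then $P_{t}(u^{2})\le(P_{t}(u^{4}))^{1/2}\le CV^{1/2}$.
Using also $\delta_{t}\le(2\delta_{t})^{1/2}$ in \eqref{eq:CS}, we obtain
\begin{align}
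|P_{t}u-\Pi u|\le CV^{1/2}e^{-t/C}.\label{eq:poly}
\end{align}
Now write
\begin{align*}
\bar{g}(\theta_{i},\xi_{i})=\bar{g}(\theta_{1},\xi_{i})+\sum_{k\ge0:\,i-k\ell\ge1}\big(\bar{g}(\theta_{i-k\ell},\xi_{i})-\bar{g}(\theta_{i-(k+1)\ell},\xi_{i})\big).
\end{align*}
As $\theta_{1}$ is deterministic, the first term has expectation at most $Ce^{-(i-1)h/C}$ in absolute value.
Condition the $k$th summand on $\calF_{i-k\ell-1}$.
Both parameter values are then known, and $\xi_{i}$ has law $P_{k\ell h}(\xi_{i-k\ell},\cdot)$, where $k\ell h\ge k$.
By \eqref{eq:poly} and \eqref{eq:erg}, the absolute value of its expectation is at most
\begin{align*}
Ce^{-k/C}\,\E\big[V^{1/2}(\xi_{i-k\ell})\,|\theta_{i-k\ell}-\theta_{i-(k+1)\ell}|\big]\le Ce^{-k/C}\|\theta_{i-k\ell}-\theta_{i-(k+1)\ell}\|_{L^{2}}.
\end{align*}
Summation over $i$ and $k$ finishes the proof.
\end{proof}

The next lemma is a Markovian form of the variance inequality of \citet{Vie97}.
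It matters later that the weight is polynomial, although $V$ is exponential.

\begin{lemma}\label{lem:var}
For every Borel function $u$ with $\Pi(\jb{\cdot}^{4}u^{2})<\infty$ and every integer $k\ge1$,
\begin{align*}
\Var_{\Pi}\left(\frac{1}{k}\sum_{i=1}^{k}u(\xi_{i})\right)\le\frac{C}{kh}\,\Pi\big(\jb{\cdot}^{4}u^{2}\big).
\end{align*}
\end{lemma}

\begin{proof}
With $C$ as in \eqref{eq:erg}, we have $\delta_{t}(x)\le Ce^{-t/(2C)}$ if $t\ge2C\nu\jb{x}$, and $\delta_{t}(x)\le2$ otherwise.
Hence $\delta_{t}(x)\le C\jb{x}^{4}(1+t)^{-4}$ with a larger $C$.
By \eqref{eq:CS}, the Cauchy--Schwarz inequality and invariance,
\begin{align*}
|\Cov_{\Pi}(u(X_{0}),u(X_{t}))|\le\big(\Pi(u^{2}\delta_{t})\big)^{1/2}\big(2\Pi(u^{2})\big)^{1/2}\le\frac{C\,\Pi(\jb{\cdot}^{4}u^{2})}{(1+t)^{2}}.
\end{align*}
It remains to use $\sum_{i\ge0}(1+ih)^{-2}\le2/h$.
\end{proof}

We also need the usual comparison with independent blocks \citep[cf.][]{Yu94}.

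\begin{lemma}\label{lem:blocks}
Let $I_{0}=[0,t_{0}],I_{1},\ldots,I_{k}$ be successive compact time intervals separated by gaps of length at least $B$.
The law of $(X|_{I_{0}},\ldots,X|_{I_{k}})$ is within total variation distance $Cke^{-B/C}$ of the product of the law of $X|_{I_{0}}$ and the stationary laws of the other $k$ segments.
\end{lemma}

\begin{proof}
Replace the segments by independent stationary ones, starting from the last.
By the Markov property and \eqref{eq:erg}, each replacement costs at most $\sup_{t\ge0}\sup_{t'\ge B}\E[\delta_{t'}(X_{t})]\le Ce^{-B/C}$.
\end{proof}

\subsection{Discretization bias}
The bias of the drift estimators is an average of the bilinear form
\begin{align}
\Gamma_{t}(u,v):=\E_{\Pi}[u(X_{0})(v(X_{t})-v(X_{0}))]=\E_{\Pi}[(u(X_{0})-u(X_{t}))v(X_{t})].\label{eq:Gamma}
\end{align}
The second equality uses only stationarity.
It allows smoothness of the regressors to compensate for roughness of the drift.

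For $s\in[0,1]$ and $m\ge1$, let $\mathcal{H}_{m}^{s}$ be the set of Borel functions $u$ with $|u(x)|\le\jb{x}^{m}$ and $|u(x)-u(x')|\le\jb{x}^{m}|x-x'|^{s}$ for $0<|x-x'|\le1$.
Put
\begin{align*}
\varrho_{s}(h):=\begin{cases}h\log^{2}(e/h)&\text{if }s+\beta=1\text{ and }0<s<1,\\ h^{(s+\beta)\wedge1}&\text{otherwise.}\end{cases}
\end{align*}

\begin{proposition}\label{prp:bias}
If $u\in\mathcal{H}_{m}^{s}$ and $v\in\mathcal{H}_{m}^{\beta}$, then $\Gamma_{t}(u,v)^{2}\le C\varrho_{s}(h)$ for all $t\le h$.
\end{proposition}

\begin{proof}
Let $[u]$ be the essential supremum of $|u|/\jb{\cdot}^{m}$.
The two expressions in \eqref{eq:Gamma}, together with \eqref{eq:incr} and the moment bounds for $\Pi$, give
\begin{align}
|\Gamma_{t}(u,v)|\le C\min\big\{[u][v],\ \sqrt{h}\,[\nabla u][v],\ \sqrt{h}\,[u][\nabla v]\big\},\label{eq:three}
\end{align}
where a term with a gradient is available when that function is locally Lipschitz.
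This settles the cases $s=1$ and $\beta=1$.

In general, let $u_{j}$ and $v_{j}$ be mollifications at scale $2^{-j}$ for $j\ge0$, and let $u_{-1}=v_{-1}=0$.
Then $[u-u_{j}]\le C2^{-js}$ and $[\nabla u_{j}]\le C2^{j(1-s)}$, and likewise for $v$ with exponent $\beta$.
Bilinearity yields
\begin{align*}
\Gamma_{t}(u,v)=\Gamma_{t}(u-u_{k},v-v_{k})+\sum_{j=0}^{k}\big(\Gamma_{t}(u_{j}-u_{j-1},v-v_{j-1})+\Gamma_{t}(u-u_{j},v_{j}-v_{j-1})\big).
\end{align*}
By \eqref{eq:three}, this is at most $C2^{-k(s+\beta)}+C\sqrt{h}\sum_{j=0}^{k}2^{j(1-s-\beta)}$ in absolute value.
Choose $k$ with $h^{-1/2}\le2^{k}<2h^{-1/2}$.
\end{proof}

\subsection{Rapidly oscillating perturbations}
A drift perturbation of size $\epsilon$ contributes information of order $\epsilon^{2}h$ when the path is observed continuously for time $h$.
We show that the endpoint reveals much less if the perturbation oscillates on a scale below $\sqrt{h}$.
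Let $\mathbf{e}$ be the first coordinate vector, and let $P_{t}^{g}$ be the transition kernel of
\begin{align*}
\diff X_{t}=(-X_{t}+g(X_{t})\mathbf{e})\diff t+\diff w_{t}.
\end{align*}

\begin{proposition}\label{prp:chi}
There are absolute constants $\epsilon_{0}\in(0,1]$ and $C$ with the following property.
Let $\epsilon\le\epsilon_{0}$, $k\ge1$ and $g=\partial_{1}^{2}G$, where $G\in\mathcal{C}_{c}^{\infty}(\R^{d})$, $|g|\le\epsilon$ and $|G|\le\epsilon k^{-2}$.
Then, for all $x\in\R^{d}$ and $h\in(0,1]$,
\begin{align*}
\chi^{2}\big(P_{h}^{g}(x,\cdot)\,\|\,P_{h}^{0}(x,\cdot)\big)\le C\epsilon^{2}\min\{h,k^{-2}\}.
\end{align*}
\end{proposition}

\begin{proof}
\textbf{(Step 1)}
Fix $x$.
Let $q_{t}$ be the density of $P_{t}^{0}(x,\cdot)$, which is Gaussian with mean $e^{-t}x$ and covariance $\frac12(1-e^{-2t})I_{d}$.
Let $\rho_{t}$ be the density of $P_{t}^{g}(x,\cdot)$ with respect to $P_{t}^{0}(x,\cdot)$, and put $\chi(t):=\|\rho_{t}-1\|_{L^{2}(q_{t})}$.
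The Girsanov density on $[0,t]$ has second moment at most $e^{\epsilon^{2}t}$, and $\rho_{t}(X_{t})$ is its conditional expectation given $X_{t}$.
Thus $\chi(t)^{2}\le e^{\epsilon^{2}t}-1\le2\epsilon^{2}t$ for $t\le1$.
This proves the bound with $h$, and shows that $\chi^{\ast}:=\sup_{0<t\le1}\chi(t)$ is finite.

\textbf{(Step 2)}
Take $\varphi\in\mathcal{C}_{c}^{\infty}(\R^{d})$ with $\|\varphi\|_{L^{2}(q_{h})}\le1$, and set $u_{t}:=P_{h-t}^{0}\varphi$.
It\^{o}'s formula for $u_{t}(X_{t})$ under the perturbed law gives
\begin{align}
\int\varphi(\rho_{h}-1)q_{h}=\int_{0}^{h}I(t)\,\diff t+\int_{0}^{h}\!\!\int g\,(\partial_{1}u_{t})(\rho_{t}-1)q_{t}\,\diff t,\qquad I(t):=\int g\,(\partial_{1}u_{t})q_{t},\label{eq:duhamel}
\end{align}
where unlabelled integrals are over $\R^{d}$.
Differentiating the Gaussian kernel and applying the Cauchy--Schwarz inequality, we find
$|\partial_{1}^{j}u_{t}|^{2}\le C(h-t)^{-j}P_{h-t}^{0}(\varphi^{2})$ for $j\le3$.
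By the Chapman--Kolmogorov equation and the explicit form of $q_{t}$,
\begin{align}
\|\partial_{1}^{j}u_{t}\|_{L^{2}(q_{t})}\le C(h-t)^{-j/2},\qquad\|(\partial_{1}^{j}q_{t})/q_{t}\|_{L^{2}(q_{t})}\le Ct^{-j/2},\qquad j\le3.\label{eq:gauss}
\end{align}
In particular, $|I(t)|\le C\epsilon(h-t)^{-1/2}$.
Two integrations by parts give a second bound:
\begin{align*}
|I(t)|=\left|\int G\,\partial_{1}^{2}\big((\partial_{1}u_{t})q_{t}\big)\right|\le C\epsilon k^{-2}\sum_{j=0}^{2}(h-t)^{-(3-j)/2}t^{-j/2}.
\end{align*}
Expressing both bounds in terms of $\tau=t\wedge(h-t)$, we obtain
\begin{align*}
\int_{0}^{h}|I(t)|\,\diff t\le C\epsilon\int_{0}^{\infty}\min\{\tau^{-1/2},k^{-2}\tau^{-3/2}\}\,\diff\tau=\frac{4C\epsilon}{k}.
\end{align*}

\textbf{(Step 3)}
By \eqref{eq:gauss}, the double integral in \eqref{eq:duhamel} is at most $C\epsilon\chi^{\ast}\int_{0}^{h}(h-t)^{-1/2}\diff t\le2C\epsilon\chi^{\ast}$ in absolute value.
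Since $\mathcal{C}_{c}^{\infty}$ is dense in $L^{2}(q_{h})$, taking the supremum over $\varphi$ and then over $h\le1$ gives $\chi^{\ast}\le C'\epsilon/k+C'\epsilon\chi^{\ast}$ with an absolute constant $C'\ge1$.
For $\epsilon\le\epsilon_{0}:=1/(2C')$, it follows that $\chi^{\ast}\le2C'\epsilon/k$.
\end{proof}

\section{Estimation of stochastic differential equations}

Unless stated otherwise, the constants $C,c>0$ in this section depend only on $(\varpi,d,x_{0})$, on the constant $\zeta$ introduced below, and on the factor $\eta$ of the learning rate where it occurs.
They do not depend on $n$, $h$, $p$ or $(a,b)\in S_{\varpi}$.

\subsection{Estimation of drift coefficients}

\subsubsection{Statistical modelling}
A model consists of a compact convex set $\Theta\subset\R^{p}$, a convex open neighbourhood $N_{\Theta}$ of it, and Borel functions $(\bModel,M,J)$ with $M(x)\succeq0$.
Its loss is \eqref{eq:loss}, and $\theta_{\star}$ denotes any minimizer on $\Theta$.
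We work under the following condition, in which $\zeta\ge2$.
\begin{itemize}
\item[(D)] We have $0\in\Theta\subset\{|\theta|\le\zeta\}$ and $\|M(x)\|\le\zeta$. There are $\psi_{0}$ and $\Psi$ such that
\begin{align*}
M^{1/2}(x)\bModel(x,\theta)=\psi_{0}(x)+\Psi(x)\theta,\qquad|\psi_{0}(x)|+\|\Psi(x)\|_{F}\le\zeta\jb{x}^{\zeta}.
\end{align*}
On $N_{\Theta}$, the function $J$ is $\zeta$-Lipschitz, and $\frac12|\Psi(x)\theta|^{2}+J(\theta)$ is convex for every $x$.
\end{itemize}
We call the model \emph{localized} if $\Psi=0$ outside $[-\zeta,\zeta]^{d}$, as happens when $M$ vanishes there.

The affine form in (D) entails no loss of generality.
Indeed, the hypotheses of the next lemma are part of the conditions (D1)--(D2) under which \citet{Nak22} proves \eqref{eq:old}.

\begin{lemma}\label{lem:affine}
Suppose that $\frac12|M^{1/2}(x)(\bModel(x,\theta)-z)|^{2}+J(\theta)$ is convex on $N_{\Theta}$ for all $x,z\in\R^{d}$, that $M$ is bounded, and that $\bModel$ grows at most polynomially in $x$, uniformly on $N_{\Theta}$.
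Then (D) holds for some $\zeta$, after translating the parameter and shrinking $N_{\Theta}$.
\end{lemma}

\begin{proof}
Translate so that $0\in\Theta$.
For all $t\in\R$, the function $\frac12|M^{1/2}\bModel|^{2}+J-t\langle z,M\bModel\rangle$ is convex in $\theta$.
Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $\langle z,M\bModel\rangle$ is both convex and concave.
Hence $M\bModel$ is affine in $\theta$, and multiplication by the pseudo-inverse of $M^{1/2}$ shows the same for $M^{1/2}\bModel$.
Evaluation at $0$ and at small multiples of the coordinate vectors gives the growth bound.
The function $\frac12|\Psi(x)\theta|^{2}+J(\theta)$ differs from the given convex function by an affine one, so it is convex.
Thus $J$ is a difference of finite convex functions, and is Lipschitz near $\Theta$.
\end{proof}

With $\Delta_{i}X:=X_{ih}-X_{(i-1)h}$, define
\begin{align*}
y:=M^{1/2}b-\psi_{0},\qquad Y_{i}:=M^{1/2}(\xi_{i})\frac{\Delta_{i}X}{h}-\psi_{0}(\xi_{i}),\qquad y_{h}(x):=\E_{x}[Y_{1}].
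\end{align*}
The latent and the observable losses are, respectively,
\begin{align*}
F(\theta;x):=\tfrac12|\Psi(x)\theta-y(x)|^{2}+J(\theta),\qquad\phi_{i}(\theta):=\tfrac12|\Psi(\xi_{i})\theta-Y_{i}|^{2}+J(\theta).
\end{align*}
Both are convex in $\theta$, and $f(\theta)=\Pi F(\theta;\cdot)$.
The quadratic part $f_{0}=f-J$ has Hessian $\Sigma:=\Pi(\Psi^{\top}\Psi)$.
We may take $R=2\zeta$ in Section 2, and we have $\|\Sigma\|\le C$ and $\sup_{\Theta}\calE\le C$.
Discretization enters through
\begin{align*}
\mu_{h}:=\Pi\big(\Psi^{\top}(y_{h}-y)\big),\qquad\calB_{h}:=\sup_{v\in\R^{p}}\big\{\langle\mu_{h},v\rangle-\tfrac18\|v\|_{\Sigma}^{2}\big\}.
\end{align*}

\begin{lemma}\label{lem:response}
Under (D),
\begin{align}
|y(x)|\le C\jb{x}^{\zeta},\qquad|y_{h}(x)-y(x)|\le Ch^{\beta/2}\jb{x}^{\zeta},\qquad\E_{x}|Y_{1}|^{2}\le Ch^{-1}\jb{x}^{2\zeta}.\label{eq:response}
\end{align}
Consequently, $|\mu_{h}|\le Ch^{\beta/2}$ and $\calB_{h}\le Ch^{\beta}$.
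\end{lemma}

\begin{proof}
We have $y_{h}-y=M^{1/2}h^{-1}\int_{0}^{h}(P_{t}b-b)\diff t$, so \eqref{eq:response} follows from ($H_{\beta}^{b}$) and \eqref{eq:incr}.
Moreover, $\langle\mu_{h},v\rangle\le\|v\|_{\Sigma}(\Pi|y_{h}-y|^{2})^{1/2}\le Ch^{\beta/2}\|v\|_{\Sigma}$, which gives the last two bounds.
\end{proof}

\subsubsection{Main results}
We begin with online gradient descent itself.

\begin{theorem}\label{thm:OGD}
Assume (D).
In \eqref{eq:OGD}, let $\sfK_{i}$ be an $\calF_{i}$-measurable subgradient of $\phi_{i}$ at $\theta_{i}$, and let $\eta_{i}=\eta\sqrt{h/i}$ with any fixed $\eta>0$.
Then $\bar{\theta}_{n}:=\frac1n\sum_{i=1}^{n}\theta_{i}$ satisfies
\begin{align*}
\sup_{(a,b)\in S_{\varpi}}\E\big[\calE(\bar{\theta}_{n})\big]\le C\left(\frac{1}{\sqrt{nh}}+h^{\beta/2}\right).
\end{align*}
If $J$ is convex, $h^{\beta/2}$ can be replaced by $h^{\beta}$.
\end{theorem}

\begin{proof}
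Since $J$ is $\zeta$-Lipschitz on an open set containing $\Theta$, comparison of directional derivatives gives
$|\sfK_{i}-\Psi(\xi_{i})^{\top}(\Psi(\xi_{i})\theta_{i}-Y_{i})|\le\zeta$.
By \eqref{eq:response} and \eqref{eq:erg}, Lemma \ref{lem:move} applies with $G=C$ and $K=C/\sqrt{h}$.
Using $\ell\le2/h$, $\sum_{i\le n}\eta_{i}\le2\eta\sqrt{nh}$ and $nh\ge1$, we obtain
\begin{align}
\frac1h+\sum_{i=1}^{n}\|\theta_{i}-\theta_{i-\ell}\|_{L^{2}}\le\frac1h+R\ell+\frac{C}{h}\sum_{i=1}^{n}\eta_{i}\le C\sqrt{\frac{n}{h}}.\label{eq:totalmove}
\end{align}
Convexity of $\phi_{i}$ and \eqref{eq:regret} likewise give $\sum_{i=1}^{n}\E[\phi_{i}(\theta_{i})-\phi_{i}(\theta_{\star})]\le C\sqrt{n/h}$.

Expanding the squares shows that $\E[\phi_{i}(\theta_{i})-\phi_{i}(\theta_{\star})|\calF_{i-1}]=g(\theta_{i},\xi_{i})$, where
\begin{align*}
g(\theta,x):=F(\theta;x)-F(\theta_{\star};x)-\langle\Psi(x)(\theta-\theta_{\star}),y_{h}(x)-y(x)\rangle.
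\end{align*}
The function $g/C$ satisfies the hypotheses of Lemma \ref{lem:adapted} with $m=2\zeta$, and
$\Pi g(\theta,\cdot)=\calE(\theta)-\langle\mu_{h},\theta-\theta_{\star}\rangle$ is convex in $\theta$.
That lemma, \eqref{eq:totalmove} and Jensen's inequality therefore yield
\begin{align*}
\E\big[\calE(\bar{\theta}_{n})\big]\le\frac{C}{\sqrt{nh}}+\E\langle\mu_{h},\bar{\theta}_{n}-\theta_{\star}\rangle.
\end{align*}
The last term is at most $R|\mu_{h}|$.
If $J$ is convex, it is also at most $\calB_{h}+\frac14\E[\calE(\bar{\theta}_{n})]$ by \eqref{eq:growth}.
Lemma \ref{lem:response} completes the proof.
\end{proof}

We now define the variance-reduced estimator, assuming that $J$ is convex.
A \emph{block of size $B$} consists of the next $2B\ell$ indices $i$.
Its first $B\ell$ indices are skipped, and averages over the block use the other $B\ell$.
Start with any $\vartheta_{0}\in\Theta$.
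Epoch $j=0,1,\ldots$ proceeds as follows.
\begin{enumerate}
\item Let $\hat{g}$ be the average of $\Psi(\xi_{i})^{\top}(\Psi(\xi_{i})\vartheta_{j}-Y_{i})$ over a block of size $8^{j}$.
\item Run \eqref{eq:epoch} with $\vartheta=\vartheta_{j}$ and $N=4^{j}$, taking for $\Sigma_{1},\Sigma_{1}',\Sigma_{2},\ldots$ the averages of $\Psi(\xi_{i})^{\top}\Psi(\xi_{i})$ over successive blocks of size $2^{j}$.
\item Set $\vartheta_{j+1}:=u_{N}$.
\end{enumerate}
The epoch uses $6\ell\cdot8^{j}$ indices.
We put $\hat{\theta}_{n}:=\vartheta_{j}$ if exactly $j$ epochs have been completed by index $n$.

No $p\times p$ matrix is formed.
The vector $v=v_{k}-\vartheta$ is known before its two blocks begin, so it suffices to accumulate $\Psi(\xi_{i})^{\top}(\Psi(\xi_{i})v)$.
For fixed $d$, the method needs $\mathcal{O}(p)$ memory, $\mathcal{O}(p)$ operations per observation, and $\mathcal{O}(T^{2/3})$ proximal steps in total.
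These steps are projections when $J=0$.

The risk is governed by a weighted version of the effective dimension of \citet{CD07}:
\begin{align*}
p_{\lambda}:=\tr\big((\Sigma+\lambda I_{p})^{-1}\tilde{\Sigma}\big),\qquad\tilde{\Sigma}:=\Pi\big(\jb{\cdot}^{2\zeta+4}\Psi^{\top}\Psi\big).
\end{align*}

\begin{theorem}\label{thm:VR}
Assume (D), and let $J$ be convex.
For every $(a,b)\in S_{\varpi}$ and every $\lambda>0$,
\begin{align}
\E\big[\calE(\hat{\theta}_{n})\big]\le C\left(\lambda+\frac{1+p_{\lambda}}{T}+\calB_{h}\right).\label{eq:oracle}
\end{align}
In particular,
\begin{align}
\sup_{(a,b)\in S_{\varpi}}\E\big[\calE(\hat{\theta}_{n})\big]\le C\left(\min\left\{\frac{pL_{T}}{nh},\frac{1}{\sqrt{nh}}\right\}+h^{\beta}\right),\label{eq:fast}
\end{align}
where $L_{T}=1$ for localized models and $L_{T}=\log^{2\zeta+4}(eT)$ in general.
\end{theorem}

\begin{proof}
\textbf{(Step 1)}
We first analyse epoch $j$ as if its averaged segments were stationary and independent of one another and of $\vartheta_{j}$.
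Condition on $\vartheta_{j}=\vartheta$.
Lemma \ref{lem:var}, applied to each coordinate of $\Psi^{\top}\Psi v$, gives
$\E|(\Sigma_{1}-\Sigma)v|^{2}\le C2^{-j}\|v\|_{\tilde{\Sigma}}^{2}$.
The largest eigenvalue of a positive semi-definite matrix is at most its trace, so $\tilde{\Sigma}\preceq p_{\lambda}(\Sigma+\lambda I_{p})$.
Hence the hypothesis of Proposition \ref{prp:epoch} holds with $\sigma^{2}=Cp_{\lambda}2^{-j}$.

The mean of $\hat{g}$ is $\nabla f_{0}(\vartheta)-\mu_{h}$.
For $v\in\R^{p}$, the variable $\langle v,\hat{g}\rangle$ is the average over $8^{j}\ell$ indices of
\begin{align*}
\langle\Psi v,\Psi\vartheta-y_{h}\rangle(\xi_{i})-\langle\Psi(\xi_{i})v,Y_{i}-y_{h}(\xi_{i})\rangle.
\end{align*}
By Lemma \ref{lem:var} and \eqref{eq:response}, the average of the first terms has variance at most $C8^{-j}\|v\|_{\tilde{\Sigma}}^{2}$.
The second terms are martingale differences with second moments at most $Ch^{-1}\|v\|_{\tilde{\Sigma}}^{2}$, so the same bound holds for their average.
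Thus $Z:=\hat{g}-\E\hat{g}$ has covariance matrix at most $C8^{-j}\tilde{\Sigma}$.
Since
\begin{align*}
\langle Z,v\rangle\le\tfrac18\|v\|_{\Sigma}^{2}+\tfrac{\lambda}{8}|v|^{2}+2Z^{\top}(\Sigma+\lambda I_{p})^{-1}Z,\qquad-\langle\mu_{h},v\rangle\le\tfrac18\|v\|_{\Sigma}^{2}+\calB_{h},
\end{align*}
we obtain $\E[\resid]\le\calB_{h}+C\lambda+Cp_{\lambda}8^{-j}$.
Proposition \ref{prp:epoch}, applied conditionally on $\hat{g}$ with $N=4^{j}$, now gives
\begin{align}
\E[\calE(\vartheta_{j+1})]\le\frac{\E[\calE(\vartheta_{j})]}{16}+C\left(\lambda+\calB_{h}+\frac{1+p_{\lambda}}{8^{j}}\right).\label{eq:recursion}
\end{align}

\textbf{(Step 2)}
For the actual process, each of the $2\cdot4^{j}+1$ averaged segments is preceded by a gap of duration at least $2^{j}$.
As $0\le\calE\le C$ on $\Theta$, Lemma \ref{lem:blocks} shows that the idealization in Step 1 changes $\E[\calE(\vartheta_{j+1})]$ by at most $C4^{j}e^{-2^{j}/C}\le C8^{-j}$.
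It leaves the law of $\vartheta_{j}$ unchanged.
Hence \eqref{eq:recursion} holds for the actual process, and iteration gives
\begin{align*}
\E[\calE(\vartheta_{j})]\le C\big(\lambda+\calB_{h}+(1+p_{\lambda})8^{-j}\big),\qquad j\ge0.
\end{align*}
If exactly $j$ epochs have been completed, then $n<6\ell(1+8+\cdots+8^{j})<7\ell\cdot8^{j}$, so $8^{-j}\le14/T$.
This proves \eqref{eq:oracle}.

\textbf{(Step 3)}
We have $\calB_{h}\le Ch^{\beta}$ and $p_{\lambda}\le\tr\tilde{\Sigma}/\lambda\le C/\lambda$.
The choice $\lambda=T^{-1/2}$ gives the second entry of the minimum in \eqref{eq:fast}.
For the first entry, take $\lambda=1/T$.
If the model is localized, then $\tilde{\Sigma}\preceq C\Sigma$ and $p_{\lambda}\le Cp$.
In general, splitting the integral defining $\tilde{\Sigma}$ at $\jb{x}=\tau$ and using $\Pi V\le C$ gives
$p_{1/T}\le\tau^{2\zeta+4}p+CTe^{-\nu\tau/2}$.
Take $\tau=1+(2/\nu)\log T$.
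\end{proof}

\subsubsection{Fixed models}
If the constant may depend on the model, neither the logarithm nor the H\"older continuity of $b$ is needed.

\begin{corollary}\label{cor:fixed}
Fix a model satisfying (D) with convex $J$, and allow $C'$ to depend on it.
\begin{enumerate}
\item[(i)] For all $(a,b)\in S_{\varpi}$, we have $\E[\calE(\hat{\theta}_{n})]\le C'(1/T+|\mu_{h}|^{2})$. Here $|\mu_{h}|^{2}\le Ch^{\beta}$, and $\sup_{S_{\varpi}}|\mu_{h}|\to0$ as $h\to0$ even if $\beta=0$.
\item[(ii)] If the entries of $\Psi^{\top}M^{1/2}$ are constant multiples of functions in $\mathcal{H}_{m}^{s}$, then
\begin{align*}
\sup_{(a,b)\in S_{\varpi}}\E\big[\calE(\hat{\theta}_{n})\big]\le C'\left(\frac{1}{nh}+\varrho_{s}(h)\right).
\end{align*}
\item[(iii)] If $\Psi v=0$ almost everywhere only for $v=0$, then $\theta_{\star}$ is unique, and the bounds in (i) and (ii) also hold for $\E|\hat{\theta}_{n}-\theta_{\star}|^{2}$.
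\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal{K}:=\{v;\Psi v=0\text{ almost everywhere}\}$.
The kernels of $\int_{|x|\le\tau}\Psi^{\top}\Psi\,\diff x$ decrease to $\mathcal{K}$ as $\tau\to\infty$, so they equal $\mathcal{K}$ for some finite $\tau$.
By \eqref{eq:density}, there is $c'>0$, independent of $(a,b)$, such that $\|v\|_{\Sigma}^{2}\ge c'|v|^{2}$ on $\mathcal{K}^{\perp}$.
Both $\Sigma$ and $\tilde{\Sigma}$ vanish on $\mathcal{K}$, and $\mu_{h}\in\mathcal{K}^{\perp}$.
Hence $p_{\lambda}\le C/c'$ and $\calB_{h}\le2|\mu_{h}|^{2}/c'$.
The risk bound in (i) follows from \eqref{eq:oracle} with $\lambda=1/T$, and (iii) is a consequence of \eqref{eq:growth} once (i) and (ii) are proved.

Each coordinate of $\mu_{h}$ is a sum of $d$ terms $h^{-1}\int_{0}^{h}\Gamma_{t}(u,v)\diff t$, where $u$ is an entry of $\Psi^{\top}M^{1/2}$ and $v$ is a coordinate of $b$.
Since $v/(3\kappa_{1})\in\mathcal{H}_{m}^{\beta}$, Proposition \ref{prp:bias} gives (ii).

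Finally, let $u$ be any such entry and let $\varepsilon>0$.
The bounds $\Pi V\le C$ and $\pi\le C$ allow us to choose $\tilde{u}\in\mathcal{C}_{c}^{\infty}$ with $\Pi((u-\tilde{u})^{2})\le\varepsilon^{2}$ for all $(a,b)\in S_{\varpi}$.
The Cauchy--Schwarz inequality and \eqref{eq:three} give $|\Gamma_{t}(u,v)|\le C\varepsilon+C\sqrt{h}\sup|\nabla\tilde{u}|$ for $t\le h$.
Letting $h\to0$ and then $\varepsilon\to0$ completes (i).
\end{proof}

For linearly independent Lipschitz regressors and $M=I_{d}$, the estimator thus converges to the quasi-optimal parameter at the rate $\sqrt{nh}$ whenever $nh^{2}$ is bounded.
This holds uniformly on $S_{\varpi}$, including for discontinuous drifts.

\subsubsection{Lower bounds and the critical sampling step}
Let $\calM$ be the set of models with $p$ parameters that satisfy (D) with a given $\zeta\ge2$.
Let $\calM_{\mathrm{loc}}$ consist of the localized ones with convex $J$.
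For either class $\calM'$, define
\begin{align*}
\MM_{n,h}(\calM'):=\sup_{\text{model}\in\calM'}\ \inf_{\tilde{\theta}}\ \sup_{(a,b)\in S_{\varpi}}\E\big[\calE(\tilde{\theta})\big].
\end{align*}
The infimum is over all measurable $\Theta$-valued functions of $X_{0},X_{h},\ldots,X_{nh}$; they may depend on the model.
Put
\begin{align*}
r(h):=\min\left\{\frac{p}{nh},\frac{1}{\sqrt{nh}}\right\},\qquad
h_{\ast}:=\min\left\{\Big(\frac{p}{n}\Big)^{\frac{1}{1+\beta}},n^{-\frac{1}{1+2\beta}}\right\},\qquad
h_{\circ}:=n^{-\frac{1}{1+\beta}}.
\end{align*}
Then $h_{\ast}\in[1/n,1]$, and $h^{\beta}\le r(h)$ if and only if $h\le h_{\ast}$, with equality at $h_{\ast}$.
For $p=1$, we have $h_{\ast}=h_{\circ}$.

\begin{theorem}\label{thm:lower}
Suppose that $\gamma\le1$ and $\kappa_{1},\varkappa_{1}\ge2$.
For all $n$, $p$ and $h\in[1/n,1]$,
\begin{align*}
\text{\rm(i)}\quad\MM_{n,h}(\calM)\ge\frac{c}{\sqrt{n(h\wedge h_{\circ})}},\qquad\qquad
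\text{\rm(ii)}\quad\MM_{n,h}(\calM_{\mathrm{loc}})\ge c\,r(h\wedge h_{\ast}).
\end{align*}
If $d=1$ and $\beta>1/2$, the constant in (ii) is allowed to depend on $p$.
\end{theorem}

The conditions on $\varpi$ only serve to place small perturbations of the Ornstein--Uhlenbeck process in $S_{\varpi}$.

\begin{proof}
\textbf{(Step 1)}
We construct the alternatives, assuming for now that $d\ge2\beta$ or $p=1$.
Set
\begin{align*}
\bar{h}:=h\wedge h_{\ast},\qquad\upsilon:=r(\bar{h})\le1,\qquad m:=\min\{p,\lfloor1/\upsilon\rfloor\},\qquad\epsilon:=c_{0}\sqrt{\upsilon},
\end{align*}
where $c_{0}\le\min\{1/4,\epsilon_{0}\}$ will be chosen below.
If $\beta>0$, let $k:=\lceil\upsilon^{-1/(2\beta)}\rceil$.
If $\beta=0$, then $\bar{h}=1/n$ and $\upsilon=m=1$, and we let $k:=\lceil\sqrt{n}\rceil$.
In both cases,
\begin{align}
m\le k^{d},\qquad2\epsilon k^{\beta}\le1,\qquad m\epsilon^{2}\le1,\qquad\min\{h,k^{-2}\}\le\bar{h},\qquad n\bar{h}\upsilon\le2m.\label{eq:choices}
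\end{align}
These relations are immediate for $\beta=0$, so let $\beta>0$.
The first is trivial if $p=1$, and follows from $k^{d}\ge1/\upsilon$ if $d\ge2\beta$.
The second follows from $k^{\beta}\le2\upsilon^{-1/2}$, and the third from $m\le1/\upsilon$.
The fourth is trivial if $h\le h_{\ast}$; otherwise $\upsilon=h_{\ast}^{\beta}$, and so $k^{-2}\le h_{\ast}$.
For the fifth, the definition of $r$ gives $n\bar{h}\upsilon\le\min\{p,1/\upsilon\}$.

Fix a non-zero $G_{0}\in\mathcal{C}_{c}^{\infty}((0,1)^{d})$ such that $G_{0}$, $\partial_{1}^{2}G_{0}$ and $\nabla\partial_{1}^{2}G_{0}$ are bounded by $1$ in norm.
Choose disjoint sets $\mathcal{I}_{1},\ldots,\mathcal{I}_{m}\subset\{0,\ldots,k-1\}^{d}$, each with $\lfloor k^{d}/m\rfloor$ elements.
For $\omega\in\{-1,1\}^{m}$, define
\begin{align*}
\varphi_{j}(x):=\sum_{z\in\mathcal{I}_{j}}(\partial_{1}^{2}G_{0})(kx-z),\qquad g_{\omega}:=\epsilon\sum_{j=1}^{m}\omega_{j}\varphi_{j},\qquad b_{\omega}(x):=-x+g_{\omega}(x)\mathbf{e}.
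\end{align*}
The $\varphi_{j}$ are bounded by $1$ and have disjoint supports in $[0,1]^{d}$.
We have $b_{\omega}(0)=0$ and
\begin{gather*}
|g_{\omega}(x)-g_{\omega}(x')|\le\epsilon\min\{2,k|x-x'|\}\le2\epsilon k^{\beta}|x-x'|^{\beta}\le|x-x'|^{\beta},\\
\langle b_{\omega}(x),x\rangle\le-|x|^{2}+|x|\le-\tfrac12|x|^{1+\gamma}+1.
\end{gather*}
Hence $(I_{d},b_{\omega})\in S_{\varpi}$.
By \eqref{eq:density}, its invariant measure $\Pi_{\omega}$ satisfies
\begin{align}
\Pi_{\omega}|\varphi_{j}|\ge\Pi_{\omega}(\varphi_{j}^{2})\ge c/m.\label{eq:mass}
\end{align}

\textbf{(Step 2)}
We show that a fixed proportion of the signs cannot be recovered.
Let $Q_{\omega}$ be the law of the observations under $b_{\omega}$, and let $Q$ be their law under the drift $-x$.
Proposition \ref{prp:chi} applies to $g_{\omega}$.
The chain rule for the Kullback--Leibler divergence, the inequality $\mathrm{KL}\le\chi^{2}$ and \eqref{eq:choices} give
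\begin{align*}
\mathrm{KL}(Q_{\omega}\|Q)\le Cn\epsilon^{2}\bar{h}\le2Cc_{0}^{2}m\le m/10
\end{align*}
for a sufficiently small absolute constant $c_{0}$.
Let $\omega$ be uniformly distributed.
Its mutual information with the data is at most the average of these divergences.
Since its coordinates are independent, the mutual informations of the individual $\omega_{j}$ with the data have sum at most $m/10$.

For an estimator $\tilde{\theta}$ with coordinates $\tilde{\theta}^{(j)}$, let
\begin{align*}
\bar{q}:=\frac1m\sum_{j=1}^{m}\mathbf{P}\big(\sgn\tilde{\theta}^{(j)}\ne\omega_{j}\big),\qquad\sgn0:=1.
\end{align*}
By the binary Fano inequality and concavity, the binary entropy of $\bar{q}$ is at least $\log2-1/10$.
This exceeds the binary entropy of $1/4$, so $\bar{q}\ge1/4$.

\textbf{(Step 3)}
For (ii), let $\Theta$ be the closed unit ball, $N_{\Theta}$ the open ball of radius $2$, $M=I_{d}$, $J=0$ and
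\begin{align*}
\bModel(x,\theta):=-x+\sum_{j=1}^{m}\theta^{(j)}\varphi_{j}(x)\mathbf{e}.
\end{align*}
This model belongs to $\calM_{\mathrm{loc}}$, and it contains every $b_{\omega}$ because $m\epsilon^{2}\le1$.
Under $b_{\omega}$, \eqref{eq:mass} gives
\begin{align*}
\calE(\theta)=\frac12\sum_{j=1}^{m}(\theta^{(j)}-\epsilon\omega_{j})^{2}\,\Pi_{\omega}(\varphi_{j}^{2})\ge\frac{c\epsilon^{2}}{m}\,\#\{j;\sgn\theta^{(j)}\ne\omega_{j}\}.
\end{align*}
By Step 2, the risk averaged over $\omega$ is at least $c\epsilon^{2}/4$, which proves (ii) if $d\ge2\beta$ or $p=1$.
In the remaining case, use the model for $p=1$ with unused coordinates added.
This suffices because $h_{\ast}\ge h_{\circ}$, and hence $r(h\wedge h_{\ast})\le p/(n(h\wedge h_{\circ}))$.

\textbf{(Step 4)}
For (i), use the alternatives constructed for $p=1$, so that $m=1$ and $\epsilon=c_{0}/\sqrt{n(h\wedge h_{\circ})}$.
Keep $\Theta\subset\R^{p}$, $N_{\Theta}$ and $M$ as in Step 3, and take
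\begin{align*}
\bModel(x,\theta):=-x+\theta^{(1)}\sgn(\varphi_{1}(x))\mathbf{e},\qquad J(\theta):=-\tfrac12(\theta^{(1)})^{2}.
\end{align*}
Here $\frac12|\Psi(x)\theta|^{2}+J(\theta)=0$, so (D) holds.
Under $b_{\omega}$, we have $F(\theta;\cdot)=-\epsilon\omega_{1}\theta^{(1)}|\varphi_{1}|+\frac12\epsilon^{2}\varphi_{1}^{2}$, and therefore
\begin{align*}
\calE(\theta)=\epsilon(1-\omega_{1}\theta^{(1)})\,\Pi_{\omega}|\varphi_{1}|\ge c\epsilon\,\mathbf{1}\{\sgn\theta^{(1)}\ne\omega_{1}\}.
\end{align*}
Step 2 now gives (i).
\end{proof}

\begin{corollary}\label{cor:minimax}
Under the assumptions of Theorem \ref{thm:lower}, and with the same convention on constants, the following statements hold.
\begin{enumerate}
\item[(i)] If $h\le h_{\circ}$, then $\MM_{n,h}(\calM)\asymp(nh)^{-1/2}$, and $\bar{\theta}_{n}$ attains this rate.
Along any sequence of designs, $\MM_{n,h}(\calM)=\mathcal{O}((nh)^{-1/2})$ if and only if $h=\mathcal{O}(h_{\circ})$.
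\item[(ii)] If $h\le h_{\ast}$, then $\MM_{n,h}(\calM_{\mathrm{loc}})\asymp r(h)$, and $\hat{\theta}_{n}$ attains this rate.
Along any sequence of designs, $\MM_{n,h}(\calM_{\mathrm{loc}})=\mathcal{O}(r(h))$ if and only if $h=\mathcal{O}(h_{\ast})$.
\item[(iii)] The best rates available from $n$ equally spaced observations are
\begin{align*}
\inf_{1/n\le h\le1}\MM_{n,h}(\calM)&\asymp n^{-\frac{\beta}{2+2\beta}},\\
\inf_{1/n\le h\le1}\MM_{n,h}(\calM_{\mathrm{loc}})&\asymp\min\Big\{\Big(\frac{p}{n}\Big)^{\frac{\beta}{1+\beta}},n^{-\frac{\beta}{1+2\beta}}\Big\}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
When $h$ is at most a constant multiple of the critical step, the discretization terms in Theorems \ref{thm:OGD} and \ref{thm:VR} are at most constant multiples of the first terms, which match Theorem \ref{thm:lower}.
For $h>h_{\circ}$, the first lower bound equals $c(nh)^{-1/2}(h/h_{\circ})^{1/2}$.
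For $h>h_{\ast}$, the second is at least $c\,r(h)(h/h_{\ast})^{1/2}$, because $\sqrt{h}\,r(h)$ is non-increasing.
This proves (i) and (ii).
For every $h$, the lower bounds are at least their values at the critical steps, where they are attained; this gives (iii).
\end{proof}

\begin{remark}
The least favourable models depend on $n$ and $h$.
Theorem \ref{thm:lower} therefore concerns bounds that depend on the model only through bounds on its size, as do \eqref{eq:old}, Theorem \ref{thm:OGD} and \eqref{eq:fast}.
It is consistent with the weaker conditions on $h$ available for one smooth model, such as those in Corollary \ref{cor:fixed}.
\end{remark}

\subsection{Estimation of diffusion coefficients}

\subsubsection{Statistical modelling}
Let $A:=a^{\otimes2}$, and identify $d\times d$ matrices with vectors in $\R^{d^{2}}$.
For a model $\AModel$, the loss is
\begin{align*}
f(\theta):=\frac12\int\big\|M^{1/2}(x)(\AModel(x,\theta)-A(x))M^{1/2}(x)\big\|_{F}^{2}\,\Pi(\diff x)+J(\theta).
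\end{align*}
\begin{itemize}
\item[(V)] Condition (D) holds with $M^{1/2}\AModel M^{1/2}$ in place of $M^{1/2}\bModel$.
\end{itemize}
Define $\bar{\theta}_{n}$ and $\hat{\theta}_{n}$ as before, now with
\begin{align*}
y:=M^{1/2}AM^{1/2}-\psi_{0},\qquad Y_{i}:=\frac{1}{h}\big(M^{1/2}(\xi_{i})\Delta_{i}X\big)^{\otimes2}-\psi_{0}(\xi_{i}).
\end{align*}

\subsubsection{Main results}

\begin{theorem}\label{thm:diffusion}
Under (V), Theorems \ref{thm:OGD} and \ref{thm:VR} hold with $\alpha$ in place of $\beta$.
\end{theorem}

\begin{proof}
Those proofs use only that $Y_{i}$ is a fixed function of $(X_{(i-1)h},X_{ih})$ satisfying \eqref{eq:response}.
By It\^{o}'s formula,
\begin{align*}
\E_{x}\big[(X_{h}-x)^{\otimes2}\big]-hA(x)=\int_{0}^{h}\E_{x}\big[A(X_{t})-A(x)+(X_{t}-x)b(X_{t})^{\top}+b(X_{t})(X_{t}-x)^{\top}\big]\diff t.
\end{align*}
Since $A$ is $\alpha$-H\"older and $b$ grows at most linearly, \eqref{eq:incr} gives $|y_{h}(x)-y(x)|\le Ch^{\alpha/2}\jb{x}^{2}$.
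The other two bounds in \eqref{eq:response} follow from the boundedness of $A$, from \eqref{eq:incr} with $m=4$, and from $\zeta\ge2$.
\end{proof}

For linear least squares, \citet[Corollary 4.9]{Nak22} obtains the bound $\log(nh)/\sqrt{nh}+h^{\alpha/2}$.
Theorem \ref{thm:diffusion} replaces it by $\min\{pL_{T}/(nh),1/\sqrt{nh}\}+h^{\alpha}$.

\section{Discussion}
Three questions are not settled by these results.

\subsection*{Steps beyond the critical one}
For $\beta>0$ and $h$ much larger than the critical step, the upper and lower bounds do not match.
Theorem \ref{thm:lower} shows that such a design cannot improve the worst-case rate, but does not determine how much worse it is.

\subsection*{Logarithms and constants}
We do not know whether some logarithmic factor is necessary in \eqref{eq:fast} when the bound must be uniform over models that are not localized.
We also make no claim of asymptotic efficiency: $\hat{\theta}_{n}$ skips half of the observations and changes only at the ends of epochs.
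It uses the proximal map of $J$ on $\Theta$, whereas $\bar{\theta}_{n}$ needs only subgradients and projections.

\subsection*{Diffusion coefficients}
Theorem \ref{thm:diffusion} covers affine models, while the convexity condition of \citet{Nak22} for diffusion coefficients also admits some others.
We prove no lower bound for this problem.

\section{Conclusion}
With a learning rate of order $\sqrt{h/i}$, the risk of online gradient descent for a discretely observed ergodic diffusion is governed by the time horizon $nh$, and the condition $nh^{2}\to\infty$ is unnecessary.
When the regularization term is convex, variance reduction gives the parametric rate and a squared discretization error at a cost linear in $p$.
Up to explicit critical steps, no estimator improves on these rates uniformly over the model classes considered.
Longer steps bring no further gain in the worst case, because rapid oscillations of the drift are then hidden between observations.

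\appendix

\section{Proof of Proposition \ref{prp:epoch}}
Put $q(\theta):=\langle\hat{g},\theta\rangle+\frac12\|\theta-\vartheta\|_{\Sigma}^{2}$ and $\hat{f}:=q+J$.
Up to an additive constant, $\hat{f}$ equals $f+\langle\hat{g}-\nabla f_{0}(\vartheta),\cdot\rangle$.
The definition of $\resid$ and \eqref{eq:growth} give
\begin{align}
\calE(u_{N})\le\hat{f}(u_{N})-\hat{f}(\theta_{\star})+\resid+\tfrac12\calE(u_{N}).\label{eq:surrogate}
\end{align}
It remains to bound $\E[\hat{f}(u_{N})]-\hat{f}(\theta_{\star})$.

\textbf{(Step 1)}
Let $d_{k}:=z_{k}-z_{k-1}$, and let $q_{k}:=q-\frac12\|\cdot-v_{k}\|_{\Sigma}^{2}$ be the affine tangent of $q$ at $v_{k}$.
Since $u_{k}-v_{k}=kd_{k}/W_{k}$, $k^{2}\le2W_{k}$ and $q_{k}\le q$, convexity of $J$ gives
\begin{align}
W_{k}\hat{f}(u_{k})\le W_{k-1}\hat{f}(u_{k-1})+k(q_{k}+J)(z_{k})+L|d_{k}|^{2}.\label{eq:A1}
\end{align}
Put $e_{k}:=(\Sigma_{k}-\Sigma)(v_{k}-\vartheta)$ and $e_{k}':=(\Sigma_{k}'-\Sigma)(v_{k}-\vartheta)$.
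The function minimized by $z_{k}$ is $s_{k}$-strongly convex.
Comparing its values at $z_{k}$ and $\theta_{\star}$ yields
\begin{align}
k(q_{k}+J)(z_{k})&\le k\hat{f}(\theta_{\star})-\frac{k}{2}\|v_{k}-\theta_{\star}\|_{\Sigma}^{2}+k\langle e_{k},\theta_{\star}-z_{k}\rangle\notag\\
&\quad+\frac{s_{k}}{2}\big(|z_{k-1}-\theta_{\star}|^{2}-|z_{k}-\theta_{\star}|^{2}-|d_{k}|^{2}\big).\label{eq:A2}
\end{align}

\textbf{(Step 2)}
Decompose the noise term as
\begin{align*}
\langle e_{k},\theta_{\star}-z_{k}\rangle=\langle e_{k},\theta_{\star}-z_{k-1}\rangle-\langle e_{k}',d_{k}\rangle+\langle e_{k}'-e_{k},d_{k}\rangle.
\end{align*}
The first two terms have mean zero, because $\Sigma_{k}$ is independent of $(v_{k},z_{k-1})$ and $\Sigma_{k}'$ is independent of $(v_{k},d_{k})$.
For the third, $k^{2}|e_{k}-e_{k}'|^{2}=s_{k+1}^{2}-s_{k}^{2}$ and $|d_{k}|\le R$ give
\begin{align*}
k\langle e_{k}'-e_{k},d_{k}\rangle\le\frac{s_{k+1}^{2}-s_{k}^{2}}{s_{k+1}}+\frac{s_{k+1}}{4}|d_{k}|^{2}\le\Big(2+\frac{R^{2}}{4}\Big)(s_{k+1}-s_{k})+\frac{s_{k}}{4}|d_{k}|^{2}.
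\end{align*}
The total coefficient of $|d_{k}|^{2}$ is then $L-s_{k}/4\le L^{2}/s_{k}\le L^{2}/\sqrt{N}$.
As $s_{k}$ is non-decreasing, summation by parts gives
$\sum_{k=1}^{N}s_{k}(|z_{k-1}-\theta_{\star}|^{2}-|z_{k}-\theta_{\star}|^{2})\le R^{2}s_{N}$.
Summing \eqref{eq:A1} and \eqref{eq:A2} over $k$, we arrive at
\begin{align}
W_{N}\big(\E[\hat{f}(u_{N})]-\hat{f}(\theta_{\star})\big)+\frac{U}{2}\le(2+R^{2})\E[s_{N+1}]+R^{2}L^{2}\sqrt{N},\label{eq:A3}
\end{align}
where $U:=\sum_{k=1}^{N}k\,\E\|v_{k}-\theta_{\star}\|_{\Sigma}^{2}$.

\textbf{(Step 3)}
Given $v_{k}$, the vectors $e_{k}$ and $e_{k}'$ are independent and centred.
The variance assumption therefore implies
\begin{align*}
\E|e_{k}-e_{k}'|^{2}\le4\sigma^{2}\big(\E\|v_{k}-\theta_{\star}\|_{\Sigma}^{2}+\|\vartheta-\theta_{\star}\|_{\Sigma}^{2}+\lambda\big).
\end{align*}
Let $U':=U+W_{N}(\|\vartheta-\theta_{\star}\|_{\Sigma}^{2}+\lambda)$.
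Jensen's inequality and $k^{2}\le Nk$ give $\E[s_{N+1}]\le\sqrt{N}+2\sigma\sqrt{NU'}$.
By Young's inequality, the right-hand side of \eqref{eq:A3} is at most $U'/64+C(\sqrt{N}+\sigma^{2}N)$.
The term $U/64$ is absorbed by the left-hand side.
Dividing by $W_{N}\ge N^{2}/2$ and using \eqref{eq:growth}, we obtain
\begin{align*}
\E[\hat{f}(u_{N})]-\hat{f}(\theta_{\star})\le\frac{\calE(\vartheta)}{32}+\frac{\lambda}{64}+C\left(\frac{1}{N^{3/2}}+\frac{\sigma^{2}}{N}\right).
\end{align*}
Together with \eqref{eq:surrogate}, this proves the proposition. \qed

\end{document}
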